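\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\title{Oscillation as Descent: a Short Proof of the Period-Two Theorem for Subquadratic Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Subquadratic growth of the loss is one explanation of why gradient descent (GD) can oscillate without diverging. Ma, Kunin, Wu and Ying showed that on an even, strictly subquadratic function of one variable, GD converges to the minimum for learning rates up to the stability threshold, and to a 2-periodic solution from almost every initialization for larger ones. We give a short, self-contained proof of this theorem. After the sign of every second iterate is changed, GD on $f$ with learning rate $\eta$ becomes GD on $V(y)=y^2-\eta f(y)$ with learning rate $1$. The tangent line inequality for $f$ shows that $V$ decreases, however large $\eta$ is, and Rolle's theorem counts both the possible limits and the exceptional initializations. The decrease of $V$ holds in every dimension, so it also applies to losses that do not split into one-dimensional pieces.
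\end{abstract}

\section{Introduction}

The usual convergence proof for gradient descent (GD) shows that the loss decreases at each step. It requires the curvature to stay below $2/\eta$, where $\eta$ is the learning rate. Neural networks, however, are often trained at the Edge of Stability~\cite{cohen}, where this condition fails and the loss is not monotone.

Ma, Kunin, Wu and Ying~\cite{ma} explain this behavior by the \textbf{subquadratic growth} of the loss around a minimum. Their main theorem~\cite[Theorem~1]{ma} concerns an even function $f$ whose second derivative decreases strictly to zero as $|x|$ grows. It says that GD converges to $0$ if $\eta\le 2/f''(0)$, and that otherwise almost every trajectory converges to a 2-periodic solution $\{\pm x_\eta\}$. Their proof first constructs $x_\eta$, and then estimates the distance from the iterates to $\pm x_\eta$ case by case.

In this work, we show that the usual descent argument proves the theorem once it is applied to $x^2-\eta f(x)$ instead of $f$. Our contributions are:
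\begin{enumerate}
\item We prove the full theorem, including the statement about the exceptional set, from one inequality that holds for all learning rates and all iterates. No integral estimates are needed, and the existence of $x_\eta$ comes out of the proof.
\item We use the same inequality to describe the limit points of GD on any even, strictly convex, subquadratic loss on $\RR^n$.
\end{enumerate}

\paragraph{Related works.}
The proof in~\cite{ma} is the only earlier proof of the theorem in this generality that we know, and we compare with it in Remark~\ref{rem:compare}. Song and Yun~\cite{song} prove local stability of the 2-periodic solution for maps of the same kind. Chen and Bruna~\cite{chen} give local conditions for the existence of 2-periodic solutions without symmetry, and prove convergence for a quartic loss. Gan~\cite{gan} proves local convergence for learning rates slightly above the threshold.

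The function $V(y)=y^2-\eta f(y)$ is not new. Litman~\cite{litman} introduced the edge coupling $\mathcal A_\eta(x,y)=f(x)+f(y)-\|x-y\|^2/(2\eta)$, whose critical points are the fixed points and 2-periodic solutions of GD. For even $f$ we have $V(y)=-\frac{\eta}{2}\mathcal A_\eta(y,-y)$. Closest to our argument is the work of Regis and Chewi~\cite{regis}, who model GD by a continuous-time descent--ascent flow on this coupling. For an even loss and an oscillation centered at $0$, their model is the gradient flow of $V$. Our observation is that, for even convex $f$, the function $V$ decreases along the actual discrete iterates at every learning rate. The passage from this decrease to the limit points is the classical argument behind LaSalle's invariance principle~\cite{lasalle}, which we write out. The description of the exceptional set as the countable set of points that reach $0$ is taken from~\cite{ma}.

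\paragraph{Organization of the paper.}
Section~\ref{ssec:1d} contains the whole proof and uses only one-variable calculus. Section~\ref{ssec:nd} treats higher dimensions, and Section~\ref{sec:summary} concludes.

\section{The sign change and the edge of stability}

\subsection{The one-dimensional case}\label{ssec:1d}

Let $f:\RR\to\RR$ be even and continuously differentiable, let $\eta>0$, and consider the GD iteration
\begin{equation}\label{eqn:gd}
x_{t+1}=x_t-\eta f'(x_t).
\end{equation}
Put $y_t=(-1)^t x_t$. Since $f'$ is odd, \eqref{eqn:gd} becomes
\begin{equation*}
y_{t+1}=G(y_t),\qquad\text{where}\quad G(y)=\eta f'(y)-y .
\end{equation*}
The map $G$ is odd, and its fixed points are the solutions of $\eta f'(p)=2p$. A nonzero fixed point $p$ is thus a 2-periodic solution $\{\pm p\}$ of~\eqref{eqn:gd}.

\begin{lemma}\label{lm:descent}
Suppose $f$ is strictly convex and $f(y)/y^2\to0$ as $|y|\to\infty$. Then $(y_t)$ is bounded, each of its limit points is a fixed point of $G$, and $y_{t+1}-y_t\to0$.
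\end{lemma}

\begin{proof}
Let $z=G(y)$, so that $z+y=\eta f'(y)$. Since $f$ lies above its tangent line at $y$,
\begin{equation}\label{eqn:key}
z^2-y^2=\eta f'(y)(z-y)\le \eta f(z)-\eta f(y),
\end{equation}
with equality only if $z=y$. In terms of $V(y)=y^2-\eta f(y)$, this says that $V(G(y))<V(y)$ unless $G(y)=y$.

Because $V(y)\to\infty$ as $|y|\to\infty$, the sequence $(y_t)$ is bounded and $V(y_t)$ decreases to a finite limit $v$. If $p$ is a limit point of $(y_t)$, then so is $G(p)$. Hence $V(G(p))=v=V(p)$, which forces $G(p)=p$. The continuous function $G(y)-y$ therefore vanishes at every limit point of the bounded sequence $(y_t)$, so $G(y_t)-y_t\to0$.
\end{proof}

We can now prove the theorem of~\cite{ma}. The convexity assumed there, namely $f''>0$, follows from the other hypotheses, so we do not list it.

\begin{theorem}[Ma, Kunin, Wu and Ying]\label{thm:main}
Let $f\in C^2(\RR)$ be even, and suppose that $f''$ is strictly decreasing on $[0,\infty)$ with $\lim_{x\to\infty}f''(x)=0$. Let $(x_t)$ follow~\eqref{eqn:gd}.
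\begin{enumerate}
\item[(i)] If $\eta\le 2/f''(0)$, then $x_t\to0$ for every $x_0$.
\item[(ii)] If $\eta>2/f''(0)$, then $\eta f'(x)=2x$ has a unique positive solution $x_\eta$. For every $x_0$ outside a countable set, and so for almost every $x_0$, the sequence $(-1)^tx_t$ converges to $x_\eta$ or to $-x_\eta$. That is, $x_t$ converges to the 2-periodic solution $\{\pm x_\eta\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $f''>0$, and $f(y)/y^2\to0$ by l'H\^opital's rule, so Lemma~\ref{lm:descent} applies. Also, $f''$ takes each value at most twice, so by Rolle's theorem the graph of $\eta f'$ meets any line at most three times. Therefore
\begin{center}
$G$ has at most three fixed points, and each point has at most three preimages under $G$.
\end{center}
Any level strictly between $\liminf y_t$ and $\limsup y_t$ is crossed infinitely often by steps that tend to zero, so it is a limit point, and hence a fixed point. As there are at most three fixed points, $\liminf y_t=\limsup y_t$. Thus $y_t$ converges to a fixed point $p$.

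(i) If $p\neq0$, the mean value theorem and $f'(0)=0$ give some $\xi\ne0$ with
\begin{equation*}
2=\eta f'(p)/p=\eta f''(\xi)<\eta f''(0).
\end{equation*}
So $p=0$ whenever $\eta f''(0)\le2$.

(ii) Here $G(0)=0$ and $G'(0)=\eta f''(0)-1>1$, so $|G(y)|>|y|$ for all small $y\neq0$. Hence $p=0$ only if $y_t=0$ for some $t$. For each $t$ this happens for at most $3^t$ values of $x_0$, so $p\neq0$ outside a countable set. In particular, $G$ has a nonzero fixed point. Since $G$ is odd and has at most three fixed points, they are exactly $0$ and $\pm x_\eta$ for a unique $x_\eta>0$, and $p\ne0$ means $p=\pm x_\eta$.
\end{proof}

\begin{remark}
The proof has a simple interpretation. Since $G(y)=y-V'(y)$, the sequence $(y_t)$ is GD on $V$ with learning rate $1$. The stability condition for this iteration is $V''<2$, and it always holds because $V''=2-\eta f''$. Inequality~\eqref{eqn:key} is the standard descent lemma for $V$. When $\eta$ passes $2/f''(0)$, the function $V$ changes from a single well at $0$ to a double well with minima $\pm x_\eta$. The two wells are the two phases of the oscillation.
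\end{remark}

\begin{remark}\label{rem:compare}
The proof in~\cite{ma} needs a preliminary lemma on the monotonicity and limits of $f'(x)/x$. It then gives separate convergence arguments for $\eta$ below, at and above $2/f''(0)$, and splits the last of these into $|x_t|>x_\eta$ and $|x_t|<x_\eta$, with a different integral estimate for each. Here the preliminary lemma is unnecessary, \eqref{eqn:key} replaces all the estimates, and the size of $\eta$ matters only for identifying the limit. The argument above also covers three steps that are not written out in~\cite{ma}: convergence below the threshold, countability of the exceptional set, and the passage from a strictly decreasing quantity to convergence of the iterates.
\end{remark}

\subsection{The multi-dimensional case}\label{ssec:nd}

The result for separable losses in~\cite[Theorem~2]{ma} follows coordinate by coordinate, as it does there. Let
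\begin{equation}\label{eqn:sum}
f(\bx)=\sum_i f_i(\bp_i^T\bx),
\end{equation}
where each $f_i$ satisfies the hypotheses of Theorem~\ref{thm:main} and the $\bp_i$ form an orthonormal basis of $\RR^n$. Then $\bp_i^T\bx_t$ follows GD on $f_i$. So the conclusion of Theorem~\ref{thm:main} holds in all coordinates for $\bx_0$ outside a countable union of hyperplanes, which has measure zero.

Lemma~\ref{lm:descent} does not need such a decomposition.

\begin{theorem}\label{thm:nd}
Let $f\in C^1(\RR^n)$ be strictly convex, with $f(-\bx)=f(\bx)$ and $f(\bx)/\|\bx\|^2\to0$ as $\|\bx\|\to\infty$. For every $\eta>0$ and every $\bx_0$, the trajectory $\bx_{t+1}=\bx_t-\eta\nabla f(\bx_t)$ is bounded and satisfies $\bx_{t+1}+\bx_t\to0$. Each of its limit points $\bq$ solves $\eta\nabla f(\bq)=2\bq$, so either $\bq=0$ or $\{\pm\bq\}$ is a 2-periodic solution.
\end{theorem}

\begin{proof}
The sequence $\by_t=(-1)^t\bx_t$ is an orbit of the odd map $G(\by)=\eta\nabla f(\by)-\by$. For $\bz=G(\by)$, strict convexity gives
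\begin{equation*}
\|\bz\|^2-\|\by\|^2=\eta\nabla f(\by)^T(\bz-\by)\le\eta f(\bz)-\eta f(\by),
\end{equation*}
with equality only if $\bz=\by$. The second paragraph of the proof of Lemma~\ref{lm:descent} now applies word for word to $V(\by)=\|\by\|^2-\eta f(\by)$. So $(\by_t)$ is bounded, its limit points are fixed by $G$, and $\|\bx_{t+1}+\bx_t\|=\|\by_{t+1}-\by_t\|\to0$. If $\bq$ is a limit point of $(\bx_t)$, then $\bq$ or $-\bq$ is a limit point of $(\by_t)$, and in both cases $G(\bq)=\bq$.
\end{proof}

For example, Theorem~\ref{thm:nd} applies to~\eqref{eqn:sum} for any finite family of vectors $\bp_i$ that spans $\RR^n$, orthogonal or not. In this generality we do not claim that the trajectory selects a single periodic solution. The symmetry assumption matters: Meng et al.~\cite{meng} exhibit longer cycles for one-dimensional logistic regression, where the loss is strictly convex and grows linearly but is not even.

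\section{Summary}\label{sec:summary}

On an even convex loss, the quantity $\|\bx\|^2-\eta f(\bx)$ never increases along GD, whatever the learning rate. In one dimension, this fact and a count of at most three intersection points give the period-two theorem of~\cite{ma} in full. In higher dimensions, it shows that on an even, strictly convex, subquadratic loss, GD can accumulate only at the minimum or on symmetric 2-periodic solutions.

\end{document}
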